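# ASYMPTOTIC DIRECTIONS CREATED BY LINEAR MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear image $L(A)$ of a set $A\subseteq\mathbb R^n$ may have asymptotic directions that are not images of asymptotic directions of $A$. We determine how large the cone of these new directions can be, and for how many maps $L:\mathbb R^n\to\mathbb R^m$, when $n>m\ge2$ and $A$ is an arbitrary nonempty set. For $0<s\le1$, the maps for which this cone has Hausdorff dimension at least $m-1+s$ form a set of dimension at most $mn-s$. One closed set attains this bound for every $s$. An open dense set of maps creates no new direction, yet the maps that do create some can have Gaussian measure arbitrarily close to one. For almost every map, the new unit directions have zero capacity of order $m-2$. We give applications to sums of sets and to recessive upper continuity.

*Mathematics Subject Classification.* 49J53, 28A78.

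*Key words and phrases.* Asymptotic cone, linear image, closedness, Hausdorff dimension, Nikodym set, recessive upper continuity.

## 1. Introduction

The asymptotic cone $\operatorname{Rec}(A)$ records the directions in which a set $A$ is unbounded. Its calculus for nonconvex sets was developed by Dedieu [7], Rockafellar and Wets [16], Luc and Penot [12] and others. A basic rule concerns a linear map $L$. One always has $L(\operatorname{Rec}(A))\subseteq\operatorname{Rec}(L(A))$, and in finite dimensions equality holds if $\operatorname{Ker}L\cap\operatorname{Rec}(A)=\{0\}$. In [12] this kernel condition passes on to the rules for sums and to the continuity criteria for set-valued maps. It is far from generic: it fails on an open set of maps as soon as $L$ lowers the dimension and $\operatorname{Rec}(A)$ has an interior point. We therefore ask how large the set of *new directions*
$$D_A(L):=\operatorname{Rec}(L(A))\setminus L(\operatorname{Rec}(A))$$
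is for a typical map $L$.

When $A$ is a closed cone, $D_A(L)$ is empty exactly when $L(A)$ is closed. Borwein and Moors [1, 2] proved that a closed convex cone has a closed image under an open dense set of maps whose complement is $\sigma$-porous, hence Lebesgue null. Dinh and Pham [9] extended this to closed convex sets, and Dinh, Jelonek and Pham [8] treated closed semialgebraic sets. We know of no earlier estimate of $D_A(L)$ for general sets.

We show that for arbitrary nonempty $A\subseteq\mathbb R^n$, category and measure give different answers. The set $D_A(L)$ is empty for an open dense set of maps $L:\mathbb R^n\to\mathbb R^m$. However, if $n>m\ge2$, there are closed cones whose image under a Gaussian map fails to be closed with probability as near to one as we wish. Our main result describes the extent of this failure. For $n,m\ge2$, with $\dim$ denoting Hausdorff dimension,
$$\dim\{L:\ \dim D_A(L)\ge m-1+s\}\le mn-s\qquad(0<s\le1).\tag{1}$$
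When $n>m$, a single closed set gives equality for all $s$. At the endpoint $s=0$ we prove that, for almost every $L$, the unit vectors of $D_A(L)$ form a set of zero capacity of order $m-2$.

The proofs connect $D_A(L)$ with the linearly accessible sets of Nikodym [14], through rank-one perturbations of $L$. Here the closest earlier work is that of Dąbrowski, Goering and Orponen [5] and of Cohen, Pohoata and Zakharov [3] on lines in the plane.

Section 2 contains the generic results, which hold for asymptotically compact sets in normed spaces. Section 3 supplies the estimates on half-lines that we need. Inequality (1) and the capacity theorem are proved in Section 4, and their sharpness in Section 5. Section 6 treats sums and set-valued maps, and the last section lists some remaining questions.

## 2. Typical linear images

In what follows $X$ is a real normed space with closed unit ball $B_X$ and unit sphere $S_X$. We write $\mathcal L$ for the space of continuous linear maps from $X$ to $\mathbb R^m$. For $v\in\mathbb R^m$ and $\ell\in X^*$, the map $x\mapsto\ell(x)v$ is denoted by $v\otimes\ell$. Cones contain the origin and need not be convex.

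For a nonempty $A\subseteq X$, the closed cone $\operatorname{Rec}(A)$ consists of the limits of sequences $t_kx_k$ with $x_k\in A$, $t_k>0$ and $t_k\to0$. The set $A$ is *asymptotically compact* if $x_k/\|x_k\|$ has a convergent subsequence whenever $x_k\in A$ and $\|x_k\|\to\infty$. In that case $\operatorname{Rec}(A)\cap S_X$ is compact, by a diagonal argument. Every subset of a finite dimensional space is asymptotically compact.

**Lemma 2.1** ([12, Lemma 4.2]). *For $L\in\mathcal L$ one has $L(\operatorname{Rec}(A))\subseteq\operatorname{Rec}(L(A))$. Equality holds if $A$ is asymptotically compact and $\operatorname{Ker}L\cap\operatorname{Rec}(A)=\{0\}$.*

Let $A$ be asymptotically compact. Put $C:=\operatorname{Rec}(A)$ and
$$Z:=\{L\in\mathcal L:\ \operatorname{Ker}L\cap C\ne\{0\}\}.$$
Then
$$D_A(L)=\emptyset\ \text{ for }L\notin Z,\qquad D_A(L)\subseteq\mathbb R^m\setminus L(C)\ \text{ for all }L.\tag{2}$$
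Choose finitely many functionals $\ell_j$ of norm one such that each $x\in C\cap S_X$ satisfies $\ell_j(x)>1/2$ for some $j$. Set
$$K_j:=\{x\in C:\ \ell_j(x)=1,\ \|x\|\le2\},\qquad Z_j:=\{L:\ 0\in L(K_j)\}.$$
The sets $K_j$ are compact, the sets $Z_j$ are closed, and $Z=\bigcup_jZ_j$. We shall often use the identity
$$(L-v\otimes\ell)(x)=L(x)-v\quad\text{whenever }\ell(x)=1.\tag{3}$$

A *Lipschitz hypersurface* in $\mathcal L$ is a set $\{S+g(S)T:S\in H\}$, where $H$ is a closed hyperplane, $T\notin H$ and $g:H\to\mathbb R$ is Lipschitz.

**Theorem 2.2.** *Let $A\subseteq X$ be nonempty and asymptotically compact.*

*i) For every $L$ outside a closed nowhere dense subset of $\mathcal L$, either $L\notin Z$ or $L(C)=\mathbb R^m$. For these maps $\operatorname{Rec}(L(A))=L(\operatorname{Rec}(A))$.*

*ii) For every $L$ outside a countable union of Lipschitz hypersurfaces, either $L\notin Z$ or $L(C)$ is dense in $\mathbb R^m$. For these maps $\operatorname{Rec}(L(A))=\operatorname{cl}L(\operatorname{Rec}(A))$.*

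*Proof.* In both assertions the formula follows from the alternative and Lemma 2.1.

For i), discard the boundaries of the finitely many closed sets $Z_j$. A remaining map $L\in Z$ is interior to some $Z_j$. Thus $L-v\otimes\ell_j\in Z_j$ for all small $v$, which by (3) means that $v\in L(K_j)$. So the cone $L(C)$ contains a neighborhood of the origin.

For ii), the maps $L\in Z$ with $L(C)$ not dense are covered by the countably many sets
$$F=\{L\in Z_j:\ d(v,L(C))\ge\varepsilon\},$$
where $v\ne0$ has rational coordinates and $\varepsilon>0$ is rational. Fix such a set, put $T=v\otimes\ell_j$, and take a closed hyperplane $H$ not containing $T$.

Suppose $L,L'\in F$ and $L-L'=tT+S$ with $S\in H$ and $t>0$. Choose $x\in K_j$ with $L'(x)=0$. Then $L(x/t)=v+S(x)/t$ belongs to $L(C)$, so $\varepsilon\le2\|S\|/t$. Exchanging $L$ and $L'$ covers the case $t<0$, so that always $|t|\le2\|S\|/\varepsilon$. Hence $F$ is the graph of a Lipschitz function on a subset of $H$, and this function extends to $H$. ∎

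For convex cones an alternative of this kind underlies [1, 2, 9]. The proof of ii) adapts the classical argument on contingents [17, Chapter IX]. If $C$ is convex or $m=1$, then $L(C)$ is dense only when it equals $\mathbb R^m$, so the closure in ii) can be removed. Section 5 shows that it cannot be removed in general.

Asymptotic compactness cannot be omitted either. For $A=\{2^ke_k:k\ge1\}\subseteq\ell^2$ one has $\operatorname{Rec}(A)=\{0\}$. By the Banach–Steinhaus theorem, $L(A)$ is unbounded for a residual set of maps $L$.

## 3. Half-lines that miss a compact set

Let $m\ge2$ and $d:=m-1$. For a compact set $N\subseteq\mathbb R^m$ and $x\in N$, put
$$O(N,x):=\{u\ne0:\ x+\tau u\notin N\text{ for all }\tau>0\}.$$
Write points of $\mathbb R^m$ as $(y,h)\in\mathbb R^d\times\mathbb R$, and set
$$Q:=[-1,1]^d,\qquad\pi_\theta(y,h):=y-h\theta,\qquad\Theta(N,x):=\{\theta\in Q:(\theta,1)\in O(N,x)\}.$$
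The set of pairs $(x,\theta)$ with $\theta\in\Theta(N,x)$ is a $G_\delta$. Every nonzero vector is a positive multiple of some $(\theta,1)$, $\theta\in Q$, in one of $2m$ coordinate systems obtained by permuting the coordinates and changing signs. So $\dim O(N,x)$ exceeds by one the largest of the $2m$ corresponding numbers $\dim\Theta(N,x)$.

We use Frostman's lemma and the basic facts on energies from [13]. In particular, for a compactly supported finite measure $\mu$ on $\mathbb R^p$ and $0<t<p$,
$$I_t(\mu):=\iint|x-x'|^{-t}\,d\mu\,d\mu=c\int|\hat\mu(\zeta)|^2|\zeta|^{t-p}\,d\zeta .$$
The total mass of $\mu$ is $\|\mu\|$. The letter $c$ denotes positive constants that may change from line to line. On a given compact set, $\mathcal P(\sigma,k)$ denotes the weakly compact set of probability measures that give mass at most $kr^\sigma$ to each open ball of radius $r$.

**Lemma 3.1.** *Let $P$ be a closed subset and $Y$ a compact subset of Euclidean spaces. Let $W\subseteq P\times Y$ be Borel, with sections $W_x$, and let $\mathcal P$ be a Borel set of probability measures on $Y$. Then*
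$$P':=\{x\in P:\ \nu(W_x)=1\text{ for some }\nu\in\mathcal P\}$$
*is analytic. If $\mu$ is a finite Borel measure with $\mu(P')>0$, there are a compact $F\subseteq P'$ with $\mu(F)>0$ and a weakly continuous map $x\mapsto\nu_x\in\mathcal P$ on $F$ such that $\nu_x(W_x)=1$.*

*Proof.* The function $(x,\nu)\mapsto\nu(W_x)$ is Borel [11, 17.25], so $P'$ is the projection of a Borel set. The Jankov–von Neumann theorem [11, 18.1] gives a universally measurable selection, to which we apply Lusin's theorem. ∎

For full lines in the plane, Theorem 3.3 below is due to Dąbrowski, Goering and Orponen [5]; see [3] for a discrete version and [15] for directions independent of the point. We follow the scheme of [3, 5]: zoom in until the directions are nearly constant, count incidences at a coarse scale, and pass to fine scales by an $L^2$ estimate. Since the cones $L(C)$ lie in $\mathbb R^m$ and are not symmetric, we need half-lines in every dimension, and we give a complete proof.

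Fix an even function $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi\ge0$, $\int\varphi=1$ and $\varphi>0$ on $[-2,2]^d$. Put $\varphi_\delta(z)=\delta^{-d}\varphi(z/\delta)$, where $\delta$ always belongs to $\{1,1/2,1/4,\dots\}$. Let $\alpha,\beta$ be finite measures on the closed unit ball of $\mathbb R^m$, and let $(\nu_x)$ be a Borel family of probability measures on $Q$. Denote by $\lambda_\alpha$ the image of $d\nu_x(\theta)\,d\alpha(x)$ under $(x,\theta)\mapsto(\pi_\theta x,\theta)$, and define
$$U_\delta\beta(z,\theta):=\int\varphi_\delta(z-\pi_\theta x')\,d\beta(x'),\qquad J_\delta(\alpha,\beta):=\int U_\delta\beta\,d\lambda_\alpha .$$

**Lemma 3.2.** *Assume that $d<t<d+1$, that $\kappa:=(t+\sigma-2d)/2>0$, that all $\nu_x$ belong to $\mathcal P(\sigma,k)$, and that $\alpha,\beta$ have finite $t$-energy. Then, with $c$ depending only on $d,t,\sigma,k$:*

*i) $J_\delta(\alpha,\alpha)\le c\,I_t(\alpha)$ for all $\delta$;*

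*ii) $\int|U_\delta\beta-U_{2\delta}\beta|\,d\lambda_\alpha\le c\,\delta^\kappa I_t(\alpha)^{1/2}I_t(\beta)^{1/2}$ for $\delta\le1/2$.*

*Proof.* Put $g=U_\delta\beta-U_{2\delta}\beta$ and $\psi=\varphi-2^{-d}\varphi(\cdot/2)$. The Fourier transform of $g$ in $z$ is $\hat\psi(\delta\xi)\hat\beta(\xi,-\theta\cdot\xi)$. Since $\int\psi=0$, we have $|\hat\psi(\xi)|^2\le c|\xi|^{t-d}$. Plancherel's theorem and the substitution $\tau=-\theta\cdot\xi$ give
$$\int_Q\int_{\mathbb R^d}|g|^2\,dz\,d\theta\le c\,\delta^{t-d}\iint_{|\tau|\le\sqrt d\,|\xi|}|\xi|^{t-d-1}|\hat\beta(\xi,\tau)|^2\,d\tau\,d\xi\le c\,\delta^{t-d}I_t(\beta).$$
The same bound holds for $\delta^{|\gamma|}\partial^\gamma g$ when $|\gamma|\le d+1$. Indeed, this function is obtained by replacing $\psi$ with one of its derivatives and $\beta$ with some $h^j\beta$, which is a difference of two measures dominated by $\beta$.

Partition $\mathbb R^d\times Q$ into cubes $R$ of side $\delta$. Sobolev's inequality on each cube yields
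$$\sum_R\sup_R|g|^2\le c\,\delta^{t-3d}I_t(\beta).$$
If $R$ contains both $(z,\theta)$ and $(\pi_{\theta'}x',\theta')$, with $|x'|\le1$, then $|z-\pi_\theta x'|_\infty\le2\delta$. So for $(z,\theta)\in R$,
$$\lambda_\alpha(R)\le c\,\delta^\sigma\alpha\{x':|z-\pi_\theta x'|_\infty\le2\delta\}\le c\,\delta^{\sigma+d}U_\delta\alpha(z,\theta).$$
Integrating against $\lambda_\alpha$ gives $\sum_R\lambda_\alpha(R)^2\le c\,\delta^{\sigma+d}J_\delta(\alpha,\alpha)$. By the Cauchy–Schwarz inequality,
$$\int|g|\,d\lambda_\alpha\le c\,\delta^\kappa I_t(\beta)^{1/2}J_\delta(\alpha,\alpha)^{1/2}.\tag{4}$$

Now take $\beta=\alpha$, and let $M$ be the maximum of the finitely many numbers $J_\delta(\alpha,\alpha)$ with $\delta\ge\delta_0$. We have $J_1(\alpha,\alpha)\le c\|\alpha\|^2\le cI_t(\alpha)$. Summing (4) over $\delta$ gives $M\le cI_t(\alpha)+cI_t(\alpha)^{1/2}M^{1/2}$. Hence $M\le cI_t(\alpha)$ independently of $\delta_0$, which is i). Inserting i) in (4) gives ii). ∎

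**Theorem 3.3.** *Let $0<s<1$ and let $N\subseteq\mathbb R^m$ be compact. If $\dim O(N,x)\ge m-1+s$ for every $x\in N$, then $\dim N\le m-s$.*

*Proof.* Suppose that $\dim N>d+1-s$. Choose $t,t_1,\sigma$ with
$$d<t<t_1<\dim N,\qquad0<\sigma<d-1+s,\qquad t+\sigma>2d.$$
Take a nonzero measure $\mu_0$ on $N$ with $\mu_0(B(x,r))\le r^{t_1}$ for all balls. For each $x\in N$, in one of the $2m$ coordinate systems, the set $\Theta(N,x)$ carries a measure belonging to some $\mathcal P(\sigma,k)$. By Lemma 3.1 we can fix the coordinate system, the integer $k$, a compact $F\subseteq N$ with $\mu_0(F)>0$, and a continuous family $\nu_x\in\mathcal P(\sigma,k)$, $x\in F$, such that
$$\nu_x(\Theta(N,x))=1.\tag{5}$$
Below, the constants $c$ and $c_0$ depend only on $d,t,t_1,\sigma,k$. Three parameters $\rho,\eta,\omega>0$ will be chosen in this order, in terms of these constants only.

We first normalize the measure. Take $x_0$ in the support of $\mu_0|_F$ and put $\nu=\nu_{x_0}$. Let $\mu'$ be the restriction of $\mu_0|_F$ to a closed ball about $x_0$ so small that, for $x\in\operatorname{spt}\mu'$ and all Lipschitz functions $f$ on $Q$,
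$$\Big|\int f\,d\nu_x-\int f\,d\nu\Big|\le\omega\operatorname{Lip}(f).\tag{6}$$
The supremum of $\mu'(B(a,r))/r^{t_1}$ over all closed balls is finite and positive. Choose a ball attaining at least half of it, and map this ball onto the unit ball by a homothety of positive ratio. Directions are unchanged, and we keep the notation $N,F,\nu_x$. The normalized restriction of $\mu'$ becomes a probability measure $\mu$ on the unit ball, supported in $F$, for which (5) and (6) hold and
$$\mu(B(x,r))\le2r^{t_1}\quad\text{for all }x\text{ and }r.$$

Let $\mu_i$ be the restriction of $\mu$ to the slab $\{i\rho\le h<(i+1)\rho\}$, where $\rho<1$. Covering the slab by $c\rho^{-d}$ balls of radius $\rho$ gives $\|\mu_i\|\le c\rho^{t_1-d}$. Splitting the energy integral at distance $\|\mu_i\|^{1/t_1}$ gives
$$I_t(\mu_i)\le c\|\mu_i\|^{1+\varepsilon},\qquad\varepsilon:=1-t/t_1 .$$

Let $J^0_\delta$ be the form $J_\delta$ for the constant family $\nu$. It is symmetric because $\varphi$ is even. For each $\theta$, the image of $\mu$ under $\pi_\theta$ lives on $[-2,2]^d$, which is a union of $(4/\delta)^d$ cubes of side $\delta$. The Cauchy–Schwarz inequality therefore gives $J^0_\delta(\mu,\mu)\ge c_0>0$. On the other hand, by Lemma 3.2 i),
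$$\sum_iJ^0_\delta(\mu_i,\mu_i)\le c\rho^{\varepsilon(t_1-d)}.$$
Fix $\rho$ so that the right side is at most $c_0/3$. Then, for all $\delta$,
$$\sum_{i<j}J^0_\delta(\mu_i,\mu_j)\ge c_0/3 .$$

By Lemma 3.2 ii), $U_\delta\mu_j$ converges in $L^1(\lambda_{\mu_i})$ as $\delta\to0$. Let $J(\mu_i,\mu_j)$ be the integral of the limit. For dyadic $\eta$, that lemma and (6) give respectively
$$\sum_{i<j}|J-J_\eta|(\mu_i,\mu_j)\le c\rho^{-2}\eta^\kappa,\qquad\sum_{i<j}|J_\eta-J^0_\eta|(\mu_i,\mu_j)\le c\,\eta^{-d-1}\omega .$$
Choose $\eta$, and then $\omega$, so that both bounds are at most $c_0/9$. Then $J(\mu_i,\mu_j)>0$ for some $i<j$.

If the line $x+\mathbb R(\theta,1)$ misses the compact set $\operatorname{spt}\mu_j$, then $U_\delta\mu_j(\pi_\theta x,\theta)=0$ for small $\delta$. So this line meets $\operatorname{spt}\mu_j\subseteq N$ for a set of pairs $(x,\theta)$ of positive measure with respect to $d\nu_x\,d\mu_i$. The last coordinate is less than $(i+1)\rho$ at $\mu_i$-almost every $x$, and it is at least $j\rho$ on $\operatorname{spt}\mu_j$. The intersection point is thus $x+\tau(\theta,1)$ with $\tau>0$, contradicting (5). ∎

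At the endpoint $s=0$ a finer statement holds. A set has *zero capacity of order $m-2$* if it carries no probability measure of finite $(m-2)$-energy; for $m=2$ the logarithmic energy is meant. A Borel set with this property has dimension at most $m-2$. For a measure $\nu$ on $Q$, finiteness of this energy is equivalent to
$$\mathcal E(\nu):=\int_{\mathbb R^d}|\hat\nu(\xi)|^2(1+|\xi|^2)^{-1/2}\,d\xi<\infty .$$
The next proof uses the gain of half a derivative that lies behind the $L^2$ theory of the Nikodym maximal function (compare [4]).

**Proposition 3.4.** *Let $N\subseteq\mathbb R^m$ be compact. For Lebesgue almost every $x\in N$, the unit vectors of $O(N,x)$ form a set of zero capacity of order $m-2$.*

*Proof.* The map $\theta\mapsto(\theta,1)/|(\theta,1)|$ is bi-Lipschitz on $Q$, so it suffices to treat $\Theta(N,x)$. Take $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$, and $\psi\in C_c^\infty(\mathbb R^d)$ equal to one on $Q$. For $r>0$ and $f\in C_c^\infty(\mathbb R^m)$ put
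$$T_rf(x,\theta):=\psi(\theta)\int f(x+r\tau(\theta,1))\chi(\tau)\,d\tau .$$
The Fourier transform of $T_rf$ in $x$ is $\hat f(\zeta)$ times a function of the form $\psi(\theta)\hat\chi(a\cdot\theta+b)$, where $a$ and $b$ depend on $r\zeta$. As a function of $\theta$, this factor has $L^2$ norm at most $c(1+|a|)^{-1/2}$ and $H^1$ norm at most $c(1+|a|)^{1/2}$. Its $H^{1/2}$ norm is therefore bounded, and
$$\int\|T_rf(x,\cdot)\|^2_{H^{1/2}}\,dx\le c\|f\|_2^2,$$
uniformly in $r$.

The open set $V_r=\{x:0<d(x,N)<r\sqrt m\}$ has Lebesgue measure $|V_r|\to0$ as $r\to0$. Let $f_{r,k}\in C_c^\infty$ be nonnegative functions increasing to its indicator function, and put
$$\Phi_r(x)=\liminf_k\|T_rf_{r,k}(x,\cdot)\|^2_{H^{1/2}}.$$
Fatou's lemma gives $\int\Phi_r\le c|V_r|$, and then $\liminf_j\Phi_{1/j}(x)=0$ for almost every $x$.

If $x\in N$ and $\theta\in\Theta(N,x)$, then $T_rf_{r,k}(x,\theta)$ increases to one. So a probability measure $\nu$ carried by $\Theta(N,x)$ with $\mathcal E(\nu)<\infty$ satisfies
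$$1=\lim_k\int T_rf_{r,k}(x,\theta)\,d\nu(\theta)\le c\,\mathcal E(\nu)^{1/2}\Phi_r(x)^{1/2}$$
for every $r$. For almost every $x$ this is impossible. ∎

## 4. Size of the set of new directions

In this section $X=\mathbb R^n$ and $n,m\ge2$. We identify $\mathcal L$ with the Euclidean space of $m\times n$ matrices, and functionals with vectors.

Identity (3) will let us apply Theorem 3.3 on each affine subspace $L_0-\mathbb R^m\otimes\ell$. Hausdorff dimension obeys no Fubini theorem, and these subspaces are too special for the usual slicing theorem. The following substitute, in the spirit of the Fourier treatment of slices in [15], covers the range we need.

**Lemma 4.1.** *Let $0<s<1$ and let $E\subseteq\mathcal L$ be compact with $\dim E>mn-s$. For almost every unit vector $\ell\in\mathbb R^n$ there is $L_0\in\mathcal L$ such that*
$$\dim\{v\in\mathbb R^m:\ L_0-v\otimes\ell\in E\}\ge m-s .$$

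*Proof.* Take a probability measure $\mu$ on $E$ with $I_{mn-s}(\mu)<\infty$, that is, $\int|\hat\mu(\Xi)|^2|\Xi|^{-s}d\Xi<\infty$. Each matrix $\Xi$ has a row of length at least $|\Xi|/\sqrt m$. As $s<1$, it follows that
$$\int_{S^{n-1}}|\Xi\ell|^{-s}\,d\ell\le c|\Xi|^{-s}.$$
Hence $\int|\hat\mu(\Xi)|^2|\Xi\ell|^{-s}d\Xi<\infty$ for almost every $\ell$. Fix such an $\ell$.

Write $L=S-v\otimes\ell$ with $S\ell=0$. This is an orthogonal decomposition, and the Fourier variable dual to $v$ is $-\Xi\ell$. For $\varepsilon\le1$, let $\mu_\varepsilon(S,v)$ be the convolution of $\mu$ with a smooth probability density supported in the ball of radius $\varepsilon$. By Plancherel's theorem in $S$,
$$\int I_{m-s}(\mu_\varepsilon(S,\cdot))\,dS=c\int|\hat\mu_\varepsilon(\Xi)|^2|\Xi\ell|^{-s}\,d\Xi\le M,$$
with $M$ independent of $\varepsilon$.

The functions $f_\varepsilon(S)=\int\mu_\varepsilon(S,v)\,dv$ have integral one and vanish outside a fixed bounded set, of volume $V$ say. Thus $\int f_\varepsilon^2\ge1/V$. Consequently there is $S_\varepsilon$ with $f_\varepsilon(S_\varepsilon)>0$ such that the probability measure $\mu_\varepsilon(S_\varepsilon,\cdot)/f_\varepsilon(S_\varepsilon)$ has $(m-s)$-energy at most $2MV$.

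Along a sequence $\varepsilon\to0$, the matrices $S_\varepsilon$ converge to some $L_0$ and these measures converge weakly. Since $E$ is compact, the limit is a probability measure on $\{v:L_0-v\otimes\ell\in E\}$. Its $(m-s)$-energy is finite by lower semicontinuity. ∎

**Theorem 4.2.** *Let $n,m\ge2$. For every nonempty $A\subseteq\mathbb R^n$ and every $s\in(0,1]$,*
$$\dim\{L\in\mathcal L:\ \dim D_A(L)\ge m-1+s\}\le mn-s .$$

*Proof.* We use the notation of Section 2. By (2) it suffices to prove the bound for
$$E_s:=\{L\in Z:\ \dim(\mathbb R^m\setminus L(C))\ge m-1+s\}.$$
Suppose that it fails, and choose $0<s_1<s_2<s$ with $\dim E_s>mn-s_1$.

The set $\{(L,u):u\in L(C)\}$ is $\sigma$-compact. Apply Lemma 3.1 with $P=Z$, with $Y$ the closed unit ball of $\mathbb R^m$, with $W=\{(L,u):u\notin L(C)\}$ and with $\mathcal P=\mathcal P(m-1+s_2,k)$. Taking the union over $k$ and using Frostman's lemma, we obtain an analytic set lying between $E_s$ and $E_{s_2}$. The dimension of an analytic set is the supremum of the dimensions of its compact subsets [6]. So for some $j$ there is a compact set
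$$E\subseteq E_{s_2}\cap Z_j\quad\text{with}\quad\dim E>mn-s_1 .$$
By Lemma 4.1 there are a unit vector $\ell$ with $|\ell-\ell_j|<1/2$ and a map $L_0$ such that, with $L_v:=L_0-v\otimes\ell$, the compact set
$$N:=\{v:\ L_v\in E\}$$
has dimension at least $m-s_1$.

Let $v,v'\in N$. The map $L_{v'}$ vanishes at a point of $K_j$, and $\ell$ is positive on $K_j$. Rescaling this point gives $x'\in C$ with $\ell(x')=1$ and $L_0(x')=v'$. By (3), $v'-v=L_v(x')$. Thus $N-v\subseteq L_v(C)$, and since $L_v(C)$ is a cone,
$$\mathbb R^m\setminus L_v(C)\subseteq O(N,v).$$
As $L_v\in E_{s_2}$, we get $\dim O(N,v)\ge m-1+s_2$ for every $v\in N$. Theorem 3.3 gives $\dim N\le m-s_2<m-s_1$, a contradiction. ∎

**Theorem 4.3.** *Let $n,m\ge2$ and let $A\subseteq\mathbb R^n$ be nonempty. For Lebesgue almost every $L$, the unit vectors of $D_A(L)$ form a set of zero capacity of order $m-2$. In particular $\dim D_A(L)\le m-1$ for almost every $L$.*

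*Proof.* Let $F_j$ be the set of $L\in Z_j$ for which $S^{m-1}\setminus L(C)$ carries a probability measure of finite $(m-2)$-energy. By (2) it suffices to show that $F_j$ is null. The energy is lower semicontinuous, so $F_j$ is analytic by Lemma 3.1, and hence measurable.

Fix $L_0$ and put $N=L_0(K_j)$. By (3), the map $L_v=L_0-v\otimes\ell_j$ belongs to $Z_j$ exactly when $v\in N$. In that case $N-v=L_v(K_j)$, so $\mathbb R^m\setminus L_v(C)\subseteq O(N,v)$. By Proposition 3.4, $L_v\notin F_j$ for almost every $v$. Fubini's theorem completes the proof. ∎

## 5. Sharpness of the estimates

We first need planar sets that project injectively in many directions. The construction modifies the Diophantine sets of Kaufman and Mattila [10] by shifting the lattice from one square to the next.

**Lemma 5.1.** *For $0<s\le1$ there are compact sets $K^s\subseteq[0,1]^2$ and $\Theta^s\subseteq[0,1]$ such that $\dim K^s\ge2-s$, $\dim\Theta^s\ge s$, and $\pi_\theta$ is injective on $K^s$ for every $\theta\in\Theta^s$.*

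*Proof.* For $s=1$ take $[0,1]\times\{0\}$ and $[0,1]$. Let $s<1$. We build nested generations of disjoint closed squares and of disjoint closed intervals, of side $\delta_k$ in generation $k$. We start from $[0,1]^2$ and $[0,1]$, and define $K^s$ and $\Theta^s$ as the intersections of the generations.

Let $S_1,\dots,S_M$ be the squares of generation $k-1$. For a small $\delta=\delta_k$ put
$$R=\lfloor\delta^{-s/2}\rfloor,\qquad q=\lfloor(4M\delta R)^{-1}\rfloor .$$
In $S_i$ keep all squares of side $\delta$ that are contained in $S_i$ and centered on $q^{-1}\mathbb Z^2+(4i\delta,0)$. In each interval of generation $k-1$ keep all subintervals of length $\delta$ centered at fractions $p/r$ with $1\le r\le R$.

Let $\theta$ lie in the new interval centered at $p/r$, and let $x$ lie in a new square contained in $S_i$. Then
$$\pi_\theta x\in(qr)^{-1}\mathbb Z+4i\delta+[-3\delta/2,3\delta/2].$$
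If $x'$ lies in a new square contained in $S_{i'}$ with $i'\ne i$, then $\pi_\theta x-\pi_\theta x'$ differs from an element of $(qr)^{-1}\mathbb Z$ by a number of modulus between $\delta$ and $(4M-1)\delta<(qr)^{-1}$. So $\pi_\theta x\ne\pi_\theta x'$. Distinct points of $K^s$ eventually lie in distinct squares, which proves injectivity.

The two dimension bounds are proved together. For the squares put $(e,\gamma,\eta_k)=(2,2-s,1/q)$, and for the intervals put $(e,\gamma,\eta_k)=(1,s,R^{-2})$. The children of a given cube have $\eta_k$-separated centers, and $\delta_k<\eta_k$. For small $\delta_k$ there are at least $(\delta_{k-1}/\eta_k)^e/4$ children. For intervals this follows from the equidistribution of the Farey fractions, whose number is asymptotic to $3R^2/\pi^2$. Also $\eta_k^e\le c_M\delta_k^\gamma$.

Divide the mass of each cube equally among its children. Choosing $\delta_k$ small enough, we ensure that every cube of generation $k$ has mass at most $\delta_k^{\gamma-1/k}$. A ball of radius $\varrho\in[\delta_k,\delta_{k-1})$ meets boundedly many cubes of generation $k-1$, and at most $c(1+\varrho/\eta_k)^e$ children of each. For large $k$ its mass is therefore at most
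$$c\,\delta_k^{\gamma-1/k}+c\,(\varrho/\delta_{k-1})^e\,\delta_{k-1}^{\gamma-1/(k-1)}\le c\,\varrho^{\gamma-1/(k-1)} .$$
The mass distribution principle shows that the dimension is at least $\gamma$. ∎

**Theorem 5.2.** *Let $n>m\ge2$.*

*i) There is a closed cone $A\subseteq\mathbb R^n$ for which (1) is an equality for every $s\in(0,1)$.*

*ii) There is a closed set $A\subseteq\mathbb R^n$ for which (1) is an equality for every $s\in(0,1]$.*

*iii) Let $\mathbb P$ be an absolutely continuous probability measure on $\mathcal L$ and let $\varepsilon>0$. There is a closed cone $C\subseteq\mathbb R^n$ such that, with probability at least $1-\varepsilon$, the set $D_C(L)$ contains an open half of a hyperplane through the origin. In particular $L(C)$ is not closed for these maps.*

*Proof.* Write $\mathbb R^n=\mathbb R^2\times\mathbb R\times\mathbb R^{m-2}\times\mathbb R^{n-m-1}$. With a nonempty compact set $K\subseteq\mathbb R^2$ associate the closed cone
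$$C=\{(\tau x,\tau,w,0):\ \tau\ge0,\ x\in K,\ w\in\mathbb R^{m-2}\}.$$
Consider the maps
$$L(x,\tau,w,w')=G(x-\tau a,\,w-\tau b)+Hw',$$
where $G\in GL_m$, $a\in\mathbb R^2$, $b\in\mathbb R^{m-2}$ and $H$ is an $m\times(n-m-1)$ matrix. These maps are surjective, and $(G,a,b,H)$ are smooth coordinates on an open subset of $\mathcal L$ of full measure. If $a\in K$, then $L$ vanishes at $(a,1,b,0)\in C$, and
$$\mathbb R^m\setminus L(C)=G\big(O(K,a)\times\mathbb R^{m-2}\big).\tag{7}$$
Moreover $\operatorname{Rec}(L(C))=\operatorname{cl}L(C)$. By Theorem 2.2 ii), the set (7) therefore equals $D_C(L)$ for all these maps outside a set of dimension at most $mn-1$.

For i) and ii), enumerate the rationals of $(0,1]$ as $s_1,s_2,\dots$ and put
$$K=\{0\}\cup\bigcup_jN_j,\qquad N_j=4^{-j}\big(K^{s_j}+(2,0)\big).$$
For $\theta\in[0,1]$ we have $\pi_\theta(N_j)\subseteq4^{-j}[1,3]$, and these intervals are disjoint and avoid zero. So if $a\in N_j$ and $\theta\in\Theta^{s_j}$, the line through $a$ with direction $(\theta,1)$ meets $K$ only at $a$. The set (7) then has dimension at least $m-1+s_j$. The maps with $a\in N_j$ form a set of dimension at least $(mn-2)+\dim N_j\ge mn-s_j$.

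When $s_j<1$, removing a set of dimension at most $mn-1$ does not affect this lower bound. Given $s\in(0,1)$, we let $s_j$ decrease to $s$ and obtain i) with $A=C$.

For ii) take $A=\{x:d(x,C)\le|x|^{1/2}\}$. This set is closed and $\operatorname{Rec}(A)=C$. Suppose $L$ is surjective and vanishes at some $u\in C\setminus\{0\}$. For any $x$, the point $x+\tau u$ belongs to $A$ when $\tau$ is large, so $L(A)=\mathbb R^m$. Thus $D_A(L)$ equals the set (7) whenever $a\in K$. No maps have to be removed, and the value $s=1$ is covered too.

For iii) we use Nikodym's theorem [14]: there is a Borel subset of the unit square, of measure one, each point of which lies on a line meeting the subset nowhere else. The coordinate $a$ has an absolutely continuous distribution under $\mathbb P$. After dilating and translating Nikodym's set, we can choose a compact subset $K$ of it with $\mathbb P(a\in K)\ge1-\varepsilon$. For $a\in K$ the set $O(K,a)$ contains a half-line. So (7) contains an open half of a hyperplane, and it equals $D_C(L)$ almost surely on the event $a\in K$. ∎

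Assertion iii) shows that the null exceptional sets of [2, 8, 9] have no counterpart for general closed cones. It also shows that the order $m-2$ and the bound $m-1$ in Theorem 4.3 cannot be lowered. For Gaussian $\mathbb P$, the probability in iii) cannot equal one, because of Theorem 2.2 i).

## 6. Sums and set-valued maps

For $A,B\subseteq\mathbb R^m$, the inclusion $\operatorname{Rec}(A+B)\subseteq\operatorname{Rec}(A)+\operatorname{Rec}(B)$ is obtained in [12, Lemma 4.1] under the condition $\operatorname{Rec}(A)\cap-\operatorname{Rec}(B)=\{0\}$. We can now say what remains true without this condition when one summand is in general position. For an $m\times m$ matrix $g$ put
$$\Delta(g):=\operatorname{Rec}(A+gB)\setminus\big(\operatorname{Rec}(A)+g\operatorname{Rec}(B)\big).$$

**Corollary 6.1.** *Let $m\ge2$ and let $A,B\subseteq\mathbb R^m$ be nonempty. Then:*

*i) $\Delta(g)=\emptyset$ for all $g$ in an open dense set;*

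*ii) $\operatorname{Rec}(A+gB)\subseteq\operatorname{cl}(\operatorname{Rec}(A)+g\operatorname{Rec}(B))$ for all $g$ outside a set of dimension at most $m^2-1$;*

*iii) $\dim\{g:\dim\Delta(g)\ge m-1+s\}\le m^2-s$ for $0<s\le1$.*

*Proof.* Put $L_g(x,x')=x+gx'$. Since $\operatorname{Rec}(A\times B)\subseteq\operatorname{Rec}(A)\times\operatorname{Rec}(B)$, it suffices to prove the corresponding statements for the image of $A\times B$ under $L_g$. These statements are unchanged when $L_g$ is replaced by $GL_g$ with $G$ invertible. The map $(G,g)\mapsto GL_g$ is a diffeomorphism onto an open set of $m\times2m$ matrices, and the factor $G$ adds $m^2$ to the dimension of each exceptional set. Now apply Theorems 2.2 and 4.2 with $n=2m$. ∎

Let $M$ be a set-valued map from a metrizable space $\Omega$ to a normed space $X$, with $M(w_0)\ne\emptyset$. Following [12], $M$ is *recessively upper continuous* at $w_0$ if every open set containing $\operatorname{Rec}(M(w_0))\cap B_X$ contains $\operatorname{Rec}(M(W))\cap B_X$ for some neighborhood $W$ of $w_0$. It is *asymptotically compact* at $w_0$ if $x_k/\|x_k\|$ has a convergent subsequence whenever $x_k\in M(w_k)$, $w_k\to w_0$ and $\|x_k\|\to\infty$.

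**Corollary 6.2.** *Assume that $M$ is recessively upper continuous and asymptotically compact at $w_0$. Then the maps $L\in\mathcal L$ for which $L\circ M$ is not recessively upper continuous at $w_0$ form a nowhere dense set, contained in countably many Lipschitz hypersurfaces.*

*Proof.* Put $C=\operatorname{Rec}(M(w_0))$. If $\operatorname{Ker}L\cap C=\{0\}$, then $L\circ M$ is recessively upper continuous at $w_0$ by [12, Theorem 4.7 iv)]. If $L(C)$ is dense, then $\operatorname{Rec}(L(M(w_0)))=\mathbb R^m$ and the same property holds trivially. The result follows from Theorem 2.2 with $A=M(w_0)$. ∎

## 7. Conclusion

For arbitrary sets in $\mathbb R^n$, the kernel condition in the rule for linear images can be dropped on an open dense set of maps. It can be dropped for almost every map if one takes a closure, and Theorems 4.2, 4.3 and 5.2 give sharp bounds on the size of what the closure adds.

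Two questions remain. We do not know whether every compact set of directions of zero capacity of order $m-2$ can occur, up to a linear change of coordinates, inside $D_A(L)$ for a set of maps of positive measure. Also, our arguments use rank-one perturbations, which do not preserve orthogonal matrices. They therefore give no analogue of Corollary 6.1 in which $g$ ranges only over rotations.

## References

1. J. M. BORWEIN and W. B. MOORS, *Stability of closedness of convex cones under linear mappings*, J. Convex Anal. **16** (2009), 699–705.
2. J. M. BORWEIN and W. B. MOORS, *Stability of closedness of convex cones under linear mappings II*, J. Nonlinear Anal. Optim. **1** (2010), 1–7.
3. A. COHEN, C. POHOATA and D. ZAKHAROV, *Lower bounds for incidences*, arXiv:2409.07658.
4. A. CÓRDOBA, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math. **99** (1977), 1–22.
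5. D. DĄBROWSKI, M. GOERING and T. ORPONEN, *On the dimension of s-Nikodým sets*, arXiv:2407.00306.
6. R. O. DAVIES, *Subsets of finite measure in analytic sets*, Indag. Math. **14** (1952), 488–489.
7. J.-P. DEDIEU, *Cône asymptote d'un ensemble non convexe. Application à l'optimisation*, C. R. Acad. Sci. Paris **285** (1977), 501–503.
8. S. T. DINH, Z. JELONEK and T. S. PHAM, *Stability of closedness of semi-algebraic sets under continuous semi-algebraic mappings*, arXiv:2010.04952.
9. S. T. DINH and T. S. PHAM, *Stability of closedness of closed convex sets under linear mappings*, J. Convex Anal. **28** (2021), 1281–1291.
10. R. KAUFMAN and P. MATTILA, *Hausdorff dimension and exceptional sets of linear transformations*, Ann. Acad. Sci. Fenn. Ser. A I Math. **1** (1975), 387–392.
11. A. S. KECHRIS, "Classical Descriptive Set Theory", Springer, New York, 1995.
12. D. T. LUC and J.-P. PENOT, *Convergence of asymptotic directions*, Trans. Amer. Math. Soc. **353** (2001), 4095–4121.
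13. P. MATTILA, "Geometry of Sets and Measures in Euclidean Spaces", Cambridge University Press, 1995.
14. O. NIKODYM, *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fund. Math. **10** (1927), 116–168.
15. T. ORPONEN, *Slicing sets and measures, and the dimension of exceptional parameters*, J. Geom. Anal. **24** (2014), 47–80.
16. R. T. ROCKAFELLAR and R. J.-B. WETS, "Variational Analysis", Springer, Berlin, 1998.
17. S. SAKS, "Theory of the Integral", second edition, Warsaw–Lwów, 1937.
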